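\documentclass[a4paper]{article}
\usepackage{amsmath,amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\minbalance}{\textsc{MinBalance}}
\newcommand{\splitop}{\textsc{Split}}
\newcommand{\splitmax}{\textsc{SplitMax}}
\newcommand{\splitnbr}{\textsc{SplitNbr}}
\newcommand{\Min}{\mathit{Min}}
\newcommand{\Max}{\mathit{Max}}

\begin{document}

\title{A simpler analysis of non-recursive load balancing\\ for range-partitioned data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Range partitioning lets a Peer-to-Peer network answer range queries, but the partition must be repaired as keys are inserted and deleted. Chawachat and Fakcharoenphol gave a non-recursive algorithm for this task and proved a max-min load ratio of about 7.464 with constant amortized cost. However, their proof is long, because it follows the history of every node through phases. In this work, we analyze the same algorithm by a short induction on three inequalities about the current loads, and we bound its cost using the geometric mean of the loads. The proof covers all parameter values of the original analysis and some smaller ones. With both parameters equal to 4, it gives a ratio of 6 with constant amortized cost. The ratio bound has no additive term if no deletion empties a node, and it holds up to an additive constant otherwise.
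\end{abstract}

\section{Introduction}

A Peer-to-Peer (P2P) network that supports range searching typically gives each node an interval of keys. Since updates may concentrate on a few intervals, keys have to be moved to keep the loads even. One wants a small ratio between the maximum load $\Max$ and the minimum load $\Min$, and few moved keys per update.

Ganesan, Bawa and Garcia-Molina~\cite{GBG} achieved a ratio of 4.237 at constant amortized cost with a recursive algorithm. Chawachat and Fakcharoenphol~\cite{CF} removed the recursion. Their algorithm rebalances at most once per update and has two parameters, $\alpha$ for insertions and $\beta$ for deletions. Starting from equal loads, their main result~\cite[Theorems 3 and 4]{CF} is that $\Max\le(\alpha+2)\Min$ when $\alpha\ge(3+\sqrt{33})/2$ and $3(\alpha+2)/\alpha\le\beta\le\alpha$, and that the amortized cost is constant if, in addition, $\alpha>2(1+\sqrt3)\approx5.464$. (The condition $\beta\le\alpha$ is imposed in their Section~5.2.3. Positive loads are assumed tacitly: the inequality fails if just one node is empty, and their cost analysis uses $\Min\ge1$.)

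In this paper, we give a short, self-contained proof of both statements under the weaker condition
\begin{equation}\label{eq:par}
\alpha\ge4,\qquad \frac{3(\alpha+2)}{\alpha+1}\le\beta\le\alpha .
\end{equation}
Provided that no deletion empties a node, we show the following.
\begin{enumerate}
\item \textbf{The imbalance ratio.} After every update, $\Max\le(\alpha+2)\Min$ (Theorem~\ref{thm:ratio}).
\item \textbf{The cost.} The amortized number of moved keys per update is a constant that depends only on $\alpha$ (Theorem~\ref{thm:cost}).
\end{enumerate}
In particular, $\alpha=\beta=4$ lowers the ratio from 7.464 to 6. If deletions may empty nodes, both statements remain true, except that the bound on $\Max$ becomes $2\alpha$ while $\Min\le1$.

\textbf{Overview of the techniques.} The difficult step of the algorithm is the one in which the minimum-loaded node hands its keys to its lighter neighbor $z$, since the load of $z$ is not tested against any threshold. The proof in~\cite{CF} classifies the sequences of such transfers that $z$ can receive, traces what happens to nearby nodes in between, and starts a new phase whenever the minimum drops. This takes eleven lemmas.

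We strengthen the induction hypothesis instead. Each load is at most $\alpha$ times that of its heavier neighbor, at most $\alpha+1$ times that of its lighter neighbor, and at most $\alpha+2$ times the minimum. When $z$ receives the minimum load, the first bound yields the second and the second yields the third. The first is restored because $z$ acquires a neighbor that was at least as heavy as $z$. A load that decreases does no harm, because it always ends at $\Max/\alpha$ or above. Thus we need neither histories nor phases.

For the cost, we observe that each rebalancing multiplies the product of the loads by at least a constant larger than 1. The geometric mean never exceeds the average load, and this limits the total work.

\textbf{Organization.} Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:model} gives the model and the algorithm. Section~\ref{sec:insert} introduces the invariant and treats insertions. Section~\ref{sec:general} treats deletions and the cost, which completes the proof of the main result. Section~\ref{sec:boundary} is a supplement on empty nodes and on the insert-only case with $\alpha<4$.

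\section{Related work}\label{sec:related}

Karger and Ruhl~\cite{KR} balance ordered data by letting each node contact random other nodes, and their guarantees hold with high probability. The algorithms of Ganesan \emph{et al.}~\cite{GBG} and of Chawachat and Fakcharoenphol~\cite{CF} are deterministic, but they need to know which nodes have the extreme loads. We know of no analysis of the latter algorithm other than that of its authors.

Our proof borrows from both deterministic analyses. Ganesan \emph{et al.} pair an invariant on neighboring loads with a global one; their algorithm enforces the neighbor invariant through its recursive calls. We show that bounds of this kind hold for the non-recursive algorithm, although it never tests them. The observation that a transfer to the lighter neighbor exposes a heavier one comes from~\cite[Lemma 4]{CF}, where it is used to compare two transfers from the same side.

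Both papers bound the cost using the sum of the squared loads divided by the average load. It is this calculation that requires $\alpha>2(1+\sqrt3)$ in~\cite{CF}. Our potential is instead a rescaled product, in the spirit of the sum-of-logarithms potential of Sleator and Tarjan~\cite{ST}. No result of these papers is used in our proofs.

\section{Problem setup, cost model and the algorithm of Chawachat and Fakcharoenphol}\label{sec:model}

\subsection{Problem setup}

There are $n\ge2$ nodes, ordered from left to right by the key intervals they hold. The load $L(u)$ of a node $u$ is its number of keys. At the start, every load equals $c_0\ge1$. An \emph{update} is the insertion or deletion of one key, together with the procedure that follows it. Updates are executed one at a time. The algorithm has \emph{imbalance ratio} $\sigma$ if, after every update, $\Max$ is at most $\sigma\cdot\Min$ plus a constant.

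Until Section~\ref{sec:boundary}, we assume that no deletion removes the last key of a node.

\subsection{The cost}

Moving one key between two nodes costs one unit. The amortized cost is constant if the first $t$ updates move $O(t)$ keys, with a hidden constant independent of $n$ and $t$. Each update also changes $O(1)$ boundaries and makes one query for an extreme load. Since we leave the algorithm unchanged, the discussion of these two costs in real networks in~\cite[Section 6]{CF} still applies.

\subsection{The algorithm}

The \emph{lighter neighbor} of a node is the adjacent node of smaller load, or the only adjacent node at an end of the order. All ties are broken arbitrarily. A node that has given away its keys \emph{halves} a node of load $s$ by moving to its immediate right and taking $\lfloor s/2\rfloor$ of its keys.

\medskip\noindent
\textbf{Procedure} \minbalance, run after a key is inserted at $u$. Let $v$ be a node of minimum load. If $L(u)>\alpha L(v)$, then $v$ gives all its keys to its lighter neighbor $z$ and then halves $u$. (Possibly $z=u$.)

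\medskip\noindent
\textbf{Procedure} \splitop, run after a key is deleted at $u$. Let $w$ be a node of maximum load $M$, and let $z$ be the lighter neighbor of $u$. If $L(u)\le M/\beta$, one of the following is done.
\begin{itemize}
\item \splitmax, if $L(z)\le2M/\beta$: node $u$ gives all its keys to $z$ and then halves $w$.
\item \splitnbr, if $L(z)>2M/\beta$: nodes $u$ and $z$ share their keys evenly, with $u$ taking the odd key if there is one.
\end{itemize}
When the test of a procedure succeeds, we call the steps that follow a \emph{rebalancing}.

\section{The analysis for the insert-only case}\label{sec:insert}

In this section, we state the invariant and show that insertions preserve it. We assume $\alpha\ge4$ throughout.

\subsection{The invariant}

We ignore the names of the nodes and look only at the sequence of loads from left to right. Each entry has two \emph{neighbors}, the entries next to it, where a missing neighbor counts as $\infty$. We write $\Min$ and $\Max$ for the smallest and largest entries of the sequence at hand. An entry $x$ is \emph{safe} if
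\begin{align}
x&\le\alpha p &&\text{for at least one neighbor $p$,}\tag{I1}\\
x&\le(\alpha+1)p &&\text{for both neighbors $p$,}\tag{I2}\\
x&\le(\alpha+2)\Min.\tag{I3}
\end{align}
A sequence is safe if all its entries are. Our invariant is that the loads are positive and form a safe sequence after every update. An entry that is at most $\alpha\Min$ is always safe, so the invariant holds at the start.

\subsection{The analysis of an insertion}

We write each update as one or two replacements of the kinds in the next lemma. The intermediate sequence may have $n-1$ entries, and it need not be a state of the system.

\begin{lemma}\label{lem:replace}
Consider a safe sequence.
\begin{enumerate}
\item[(a)] If one entry, or two adjacent entries, are replaced by a single entry at least as large as each of them, then all the other entries remain safe.
\item[(b)] If one entry is replaced by one or two entries no larger than it, and each new entry $y$ satisfies $\alpha y\ge\Max$ in the new sequence, then the new sequence is safe.
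\end{enumerate}
\end{lemma}

\begin{proof}
In (a), no right-hand side of (I1)--(I3) decreases for the other entries. In (b), compare an entry $x$ with the entry it came from, which is at least $x$. Each of its left neighbor, its right neighbor and $\Min$ either has not decreased or is now a new entry $y$. In the first case the corresponding inequalities are inherited. In the second case they follow from $x\le\Max\le\alpha y$.
\end{proof}

The next lemma handles the transfer of the minimum load. It is the reason for having three inequalities.

\begin{lemma}\label{lem:transfer}
Suppose that a safe sequence contains $p,x,m,q$ consecutively, in this or the reverse order, where $m=\Min\ge1$, $x\le q+1$, and $p$ and $q$ may be $\infty$. Replacing $x,m$ by $x+m$ gives a safe sequence with $\Max\le(\alpha+2)m$.
\end{lemma}

\begin{proof}
The neighbors of $x$ are $m\le p$, so (I1) gives $x\le\alpha p$ and (I2) gives $x\le(\alpha+1)m$. Also $1\le m\le q$. Hence
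\[
x+m\le3q\le\alpha q,\qquad x+m\le(\alpha+1)p,\qquad x+m\le(\alpha+2)m,
\]
and the new entry is safe. The others are safe by Lemma~\ref{lem:replace}(a), and they were already at most $(\alpha+2)m$.
\end{proof}

\begin{lemma}\label{lem:insert}
Suppose $\alpha\ge4$. An insertion followed by \minbalance{} preserves the invariant.
\end{lemma}

\begin{proof}
Without a rebalancing, the load of $u$ rises to at most $\alpha$ times the new minimum. It is therefore safe, and Lemma~\ref{lem:replace}(a) covers the other entries.

Otherwise, let $m=L(v)$, and set the new key aside for a moment. Node $u$ still holds at least $4m$ keys, so $m$ is the minimum of the old sequence. The load of $z$ exceeds that of the other neighbor of $v$ by at most the one key set aside. By Lemma~\ref{lem:transfer}, the transfer from $v$ to $z$ gives a safe sequence with $\Max\le(\alpha+2)m\le2\alpha m$.

Now return the key and halve $u$. This replaces an entry $y\ge4m$ by $\lceil(y+1)/2\rceil$ and $\lfloor(y+1)/2\rfloor$. Both lie in $[2m,y]$, so Lemma~\ref{lem:replace}(b) applies.
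\end{proof}

\section{The analysis for the general case}\label{sec:general}

In this section, we allow deletions as well. The invariant stays the same. Note that \eqref{eq:par} implies $\beta>3$.

\subsection{Analysis of the imbalance ratio}

\begin{lemma}\label{lem:delete}
Suppose \eqref{eq:par} holds. A deletion that does not empty a node, followed by \splitop, preserves the invariant.
\end{lemma}

\begin{proof}
Let $m$ be the minimum load before the deletion, so $M\le(\alpha+2)m$. Let the load of $u$ drop from $a+1$ to $a\ge1$, and let its neighbors be $b=L(z)$ and $q\ge b$.

\textbf{Case 1: no rebalancing.} Then $a>M/\beta\ge M/\alpha$, and Lemma~\ref{lem:replace}(b) applies.

\textbf{Case 2:} \splitmax. First replace $a+1,b$ by $a+b$, which is at least as large as each of them. By \eqref{eq:par}, $M/\beta\le(\alpha+1)m/3$, so
\begin{equation}\label{eq:splitmax}
a+b\le\frac{3M}{\beta}\le(\alpha+1)m
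\qquad\text{and}\qquad
a+b\le\frac{(\alpha+1)m}{3}+q\le\alpha q .
\end{equation}
Thus the new entry is safe, and so is the sequence, by Lemma~\ref{lem:replace}(a). Since $a+b\le3M/\beta<M$, node $w$ is neither $u$ nor $z$, and its load $M\ge2$ is still the maximum. Its halves are at least $M/3\ge M/\alpha$, so Lemma~\ref{lem:replace}(b) applies.

\textbf{Case 3:} \splitnbr. Here $b>2M/\beta\ge2a$, so $a+1\le b\le q$. First replace $a+1,b$ by $b$. The entry $b$ stays safe, because its neighbor $a+1$ becomes $q$ and $\Min$ does not decrease. The others stay safe by Lemma~\ref{lem:replace}(a). Now replace $b$ by the two halves of $a+b$. Since $1\le a\le b$, both lie in $[b/2,b]$. As $b/2>M/\beta\ge M/\alpha$, Lemma~\ref{lem:replace}(b) applies.
\end{proof}

By Lemmas~\ref{lem:insert} and~\ref{lem:delete}, the invariant always holds, and (I3) is the bound we want.

\begin{theorem}\label{thm:ratio}
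Suppose that \eqref{eq:par} holds and no deletion empties a node. After every update, $\Max\le(\alpha+2)\Min$.
\end{theorem}

\subsection{Cost of the algorithm}

Let $P$ be the product of the loads, and let $\rho=\min\{1+\frac1{\alpha+3},\frac{135}{128}\}>1$.

\begin{lemma}\label{lem:product}
Suppose \eqref{eq:par} holds. Consider an update that starts from the invariant and is not the deletion of the last key of a node. Its rebalancing, if there is one, multiplies $P$ by at least $\rho$.
\end{lemma}

\begin{proof}
Merging two loads $a,b$ into one multiplies $P$ by $1/a+1/b$. Halving a load $s$ multiplies $P$ by $\lfloor s/2\rfloor\lceil s/2\rceil/s$, which is at least $\lfloor s/2\rfloor/2$ and at least $(s^2-1)/(4s)$.

\minbalance{} merges $m=L(v)$ with a load $b\le(\alpha+3)m$ and halves a load $s\ge4m$. The factor is at least $(1/m+1/b)\,m\ge1+1/(\alpha+3)$.

\splitmax{} merges $a\le M/\beta$ with $b\le2M/\beta$ and halves $M$. Since $M\ge\beta a>3$, we have $M\ge4$. The factor is at least $\frac{3\beta}{2M}\cdot\frac{15M}{64}\ge\frac{135}{128}$.

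\splitnbr{} evens out loads $a$ and $b\ge2a+1$. The factor is at least
\[
\frac{(a+b)^2-1}{4ab}=1+\frac{(b-a-1)(b-a+1)}{4ab}\ge1+\frac{a\cdot b/2}{4ab}=\frac98. \qedhere
\]
\end{proof}

\begin{theorem}\label{thm:cost}
Suppose that \eqref{eq:par} holds and no deletion empties a node. The amortized cost of the algorithm is bounded by a constant that depends only on $\alpha$.
\end{theorem}

\begin{proof}
Let $G=P^{1/n}$ be the geometric mean of the loads, and let $\Phi=nG$. Initially $\Phi=nc_0$. After $t$ updates $\Phi\le nc_0+t$, because $G$ is at most the average load. When $P$ is multiplied by $\lambda>0$, the change in $\Phi$ is
\begin{equation}\label{eq:change}
nG(\lambda^{1/n}-1)\ge G\ln\lambda .
\end{equation}

Inserting a key increases $\Phi$. Deleting a key from a load $x\ge2$ has $\ln\lambda=\ln(1-1/x)\ge-2/x$. By Theorem~\ref{thm:ratio}, it lowers $\Phi$ by at most $2G/x\le2(\alpha+2)$. Hence the rebalancings of the first $t$ updates raise $\Phi$ by at most $(2\alpha+5)t$ in total.

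Consider one rebalancing, and let $m$ be the minimum load before its update. When the rebalancing begins, all loads lie in $[m/2,(\alpha+3)m]$. It makes at most two transfers, and moves at most $2(\alpha+3)m$ keys. By Lemma~\ref{lem:product} and \eqref{eq:change}, it raises $\Phi$ by at least $(m/2)\ln\rho$. Thus at most $4(\alpha+3)(2\alpha+5)\,t/\ln\rho$ keys are moved in all.
\end{proof}

\section{Two boundary cases}\label{sec:boundary}

The main result is now proved. In this section, we remove the assumption on deletions. We also recover the preliminary insert-only bound of~\cite[Theorem 1]{CF}, which allows some $\alpha<4$.

\subsection{Empty nodes}

\begin{theorem}
Suppose \eqref{eq:par} holds, and consider an arbitrary sequence of updates. After every update, $\Max\le(\alpha+2)\Min$ if $\Min\ge2$, and $\Max\le2\alpha$ otherwise. Thus the imbalance ratio is $\alpha+2$. The amortized cost is constant.
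\end{theorem}

\begin{proof}
Let $f(y)=\alpha\max\{y,3/2\}$. Call a sequence \emph{weakly safe} if it satisfies (I1)--(I3) with the right-hand sides $f(p)$, $f(p)+p$ and $f(\Min)+2\Min$. Since $f(1)+2\le2\alpha$, the bounds on $\Max$ follow once we show that updates preserve weak safety.

The function $f$ is non-decreasing and $f(y)\ge\alpha y$. So Lemmas~\ref{lem:replace} and~\ref{lem:transfer} hold for weak safety by the same proofs, with the condition $f(y)\ge\Max$ in the former and the conclusion $\Max\le f(m)+2m$ in the latter. Let $m$ be the minimum load before an update.

\textbf{Case $m\ge2$.} The sequence is safe and the update cannot delete the last key of a node, so Lemmas~\ref{lem:insert} and~\ref{lem:delete} apply.

\textbf{Case $m=1$.} The proof of Lemma~\ref{lem:insert} applies, because $f(m)+2m\le2\alpha m$. In the proof of Lemma~\ref{lem:delete}, we now have $M\le f(1)+2$ and possibly $a=0$, which changes two estimates. In Case~2, the bounds \eqref{eq:splitmax} become
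\[
a+b\le\frac{3M}{\beta}\le\frac{\alpha+1}{\alpha+2}\,(f(1)+2)\le f(1)+1,
\qquad
a+b\le\frac{f(1)+1}{3}+q\le f(q).
\]
In Case~3, we need $f(y)\ge M$ for $y=\lfloor(a+b)/2\rfloor$. If $y\ge2$, then $f(y)\ge2\alpha\ge M$. Otherwise $b\le3$, and $M<\beta b/2\le3\alpha/2=f(y)$.

\textbf{Case $m=0$.} All loads are at most $f(0)$. A deletion and its rebalancing never increase $\Max$. An insertion either fills the only empty node, or makes an empty node halve $u$. So all loads remain at most $f(0)$, and the sequence is weakly safe.

For the cost, let an empty node contribute the factor 1 to $P$. An update changes at most three loads, so after $t$ updates at most $3t$ nodes are empty, and $\Phi\le nc_0+4t$. Updates with $m\ge2$ obey the estimates in the proof of Theorem~\ref{thm:cost}. An update with $m\le1$ starts with all loads, and hence $G$, at most $2\alpha$. It moves $O(1)$ keys and multiplies $P$ by at least $(2\alpha)^{-3}$, so by \eqref{eq:change} it lowers $\Phi$ by $O(1)$. Summing as before, $O(t)$ keys are moved.
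\end{proof}

\subsection{The insert-only case with a smaller threshold}

For $\alpha<4$, the rounding of the halves matters. We use the fact that the larger half is the left one, and we give the two sides of a node separate allowances.

\begin{theorem}
Suppose that $\alpha\ge1+\sqrt5$ and all updates are insertions. After every update, $\Max\le(\alpha+2)\Min$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:insert}, we may assume $\gamma=\alpha/2<2$. The bound on $\alpha$ says that $\gamma(\gamma-1)\ge1$. Put $\ell(y)=\lfloor\gamma y+\frac12\rfloor$ and $r(y)=\lfloor\gamma y\rfloor$, so that $\ell(y)+r(y)=\lfloor\alpha y\rfloor$. For positive integers $y$ and $m$, comparing the summands one by one gives
\begin{equation}\label{eq:round}
\begin{aligned}
y>\gamma m-\tfrac12&\ \Longrightarrow\ \ell(y)=y+\lfloor(\gamma-1)y+\tfrac12\rfloor\ge\ell(m)+m,\\
y>\gamma m&\ \Longrightarrow\ r(y)=y+\lfloor(\gamma-1)y\rfloor\ge r(m)+m.
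\end{aligned}
\end{equation}
We show by induction that, with $m=\Min$, every entry $x$ with left neighbor $p$ and right neighbor $q$ satisfies
\[
x\le\min\{\ell(p),\ell(m)+m\}+\min\{r(q),r(m)+m\}.
\]
The right-hand side is non-decreasing in $p$, $q$ and $m$. It lies in $[k,k+2m]$, where $k=\lfloor\alpha m\rfloor\ge3m$. So the claim implies the theorem, holds at the start, and survives an insertion without a rebalancing. A rebalancing creates no load below $m=L(v)$, so it suffices to check the claim with this $m$. As before, we set the new key aside during the transfer.

The transfer endangers only the entry $x$ of the receiver, and only if $x+m>k$. In that case its neighbor $m$ is replaced by one that is at least $x-1\ge2m>\gamma m$. By \eqref{eq:round}, the term for that side grows by $m$, as $x$ does.

Next, the entry $y\in[k,k+2m]$ of $u$ is replaced by the two halves of $y+1$. Both are at most $k$, since $y+1\le2k$. The left half exceeds $\gamma m$ and the right half exceeds $\gamma m-\frac12$. By \eqref{eq:round}, each half gives its outer neighbor the largest possible term, so these neighbors still satisfy the claim.
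\end{proof}

\end{document}
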